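\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\kg}{\mathsf{k}_g}
\newcommand{\ol}{\overline}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf A Short Proof of Prescribed Performance Consensus\\ for Scalar Agents Driven by a Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the two theorems of Jagtap and Dimarogonas on stochastic consensus with prescribed performance. As in their work, the agents are scalar, share one Brownian motion and one Lipschitz diffusion function, and start strictly inside exponential performance bounds with positive limits. The proof uses a single Lyapunov function, made of $(i)$ a barrier whose gradient is the leading term of the control law and $(ii)$ the sum of all pairwise distances, which has no It\^o correction. None of the original matrix inequalities is needed, and the tree may be replaced by any static connected undirected graph. For both control laws and every noise intensity, the bounds hold for all time with probability one, and consensus is reached exponentially fast, in mean square and almost surely. A worked example illustrates the result.
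\end{abstract}

\section{Introduction}
Consensus, in which agents reach a common state by communicating with their neighbours, is a basic problem for multi-agent systems \cite{olfati,mesbahi}. When the agents are subject to noise, it is studied in mean square or almost surely. For multiplicative measurement noise, the usual mean-square conditions limit the noise intensity in terms of the gain and the graph \cite{ni,li}.

Applications often constrain the transient as well. Prescribed performance control \cite{bechlioulis} confines an error to a shrinking interval by means of a gain that diverges at the endpoints. It has been applied to deterministic consensus in \cite{macellari,chen}, and the related edge-wise funnel coupling of \cite{lee} covers deterministic agents on all connected undirected graphs. For stochastic systems, funnel control of a mean value is studied in \cite{berger}, and almost sure invariance through reciprocal barrier functions in \cite{clark,so}.

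Jagtap and Dimarogonas \cite{JD} combined the two questions for scalar agents on a tree, driven by a common Brownian motion. Their main result \cite[Thm.~3.1]{JD} asserts consensus in expectation, with prescribed performance in the second moment, under three state-dependent matrix inequalities. A second result \cite[Thm.~3.4]{JD} asserts almost sure consensus for another control law, under a bound on the noise. The two proofs estimate matrix expressions in the relative positions and their logarithmic transforms, and the second also invokes a stochastic Barbalat lemma. We know of no other proofs.

In this paper, both results are derived from one scalar inequality. The simplification comes from measuring disagreement by $H=\sum_{i<j}|x_i-x_j|$ instead of a quadratic form. The common noise contributes nothing to the drift of $H$, and the coupling decreases $H$ at a rate proportional to the total size of the edge forces. The drift of a natural barrier $B$ is at most a constant times that size. Hence $B+aH$ is a Lyapunov function for large $a$. No equation for the transformed error, no matrix condition and no Barbalat lemma is involved. The argument works on every connected undirected graph, which settles the extension to cycles proposed in \cite{JD}.

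The ingredients have known origins. The control laws are those of \cite{JD}, and $B$ is a reciprocal barrier as in \cite{clark,so}. The function $H$ is a weighted sum of the sorted states, and Lyapunov functions based on this ordering are familiar in deterministic consensus \cite{moreau,hendrickx}. The absence of an It\^o correction is the observation behind the uniqueness theorem of Yamada and Watanabe \cite{yamada}, and the stopping argument is Khasminskii's \cite{khasminskii}. Our contribution is the combination $B+aH$ and its drift estimate.

Section II describes the model, proves two elementary lemmas and states the problem. Section III contains the theorems and their proofs. An example is worked out in Section IV, and Section V concludes.

\section{Preliminaries and Problem Statement}
\subsection{Notations}
Throughout, $W$ is a scalar Brownian motion on a filtered probability space satisfying the usual conditions. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute values of the entries, and we set $\sgn 0=0$. For an It\^o process $Z$, the symbol $\LL Z$ denotes its drift, that is, the coefficient of $\mathrm{d}t$ in $\mathrm{d}Z$.

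Besides It\^o calculus, we use two textbook facts. First, a stochastic differential equation whose coefficients are continuous, and Lipschitz with linear growth in the state uniformly in time, has a global strong solution, pathwise unique up to any stopping time \cite[Sec.~5.2]{oksendal}. Second, a continuous nonnegative supermartingale $Z$ satisfies $\PP[\sup_t Z_t\ge R]\le\EE[Z_0]/R$ for $R>0$ \cite[Ch.~II]{revuz}.

\subsection{Graph Theory}
Let $\G$ be a static connected undirected graph with vertices $1,\dots,n$, where $n\ge2$, and arbitrarily oriented edges $e_1,\dots,e_m$. If $e_k=(i,j)$, column $k$ of the incidence matrix $D$ has entry $1$ in row $i$, entry $-1$ in row $j$, and zeros elsewhere. Put $L=DD^T$ and $L_e=D^TD$. For $x\in\R^n$, the vector of relative positions is $\ol x=D^Tx$, so that $\ol x_k=x_i-x_j$. Define
\begin{equation}\label{Hp}
H=\sum_{i<j}|x_i-x_j|,\qquad p_i=\sum_{l=1}^n\sgn(x_i-x_l).
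\end{equation}

\begin{lemma}\label{rank}
We have $H\le\binom n2\|\ol x\|_1$. Moreover, if $y\in\R^m$ satisfies $\sgn y_k=\sgn\ol x_k$ for all $k$, then
\begin{equation}\label{rankineq}
p^TDy\ge2\|y\|_1,\qquad \|Dy\|\ge2n^{-3/2}\|y\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
Any two vertices are joined by a path, so $|x_i-x_j|\le\|\ol x\|_1$, which gives the first claim. If $x_i>x_j$, every term of
\[
p_i-p_j=\sum_l\big(\sgn(x_i-x_l)-\sgn(x_j-x_l)\big)
\]
is nonnegative, and the terms $l=i$ and $l=j$ both equal $1$. Hence $(p_i-p_j)y_k\ge2|y_k|$ on each edge $e_k=(i,j)$. Summing over $k$ gives the first inequality in \eqref{rankineq}. The second follows by Cauchy--Schwarz, since $\|p\|\le n^{3/2}$.
\end{proof}

\subsection{System Description}
Agent $i$ has position $x_i\in\R$, follows the linear consensus protocol, and receives an additional input $v_i$. In stacked form, the model of \cite{JD} is
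\begin{equation}\label{sys}
\mathrm{d}x=(-Lx+v)\dd t+G(x)\dd W_t,
\end{equation}
where $G(x)=[g(x_1),\dots,g(x_n)]^T$ and $g:\R\to\R$ is Lipschitz with constant $\kg$. The initial state is deterministic.

\begin{definition}
The system \eqref{sys} reaches \emph{consensus in expectation} if $\EE\|\ol x(t)\|^2\to0$ as $t\to\infty$. It reaches \emph{almost sure consensus} if $\ol x(t)\to0$ with probability one.
\end{definition}

The noise acting on $x_i-x_j$ is at most $\kg|x_i-x_j|$ in absolute value. The following classical lemma exploits this, and we include its proof.

\begin{lemma}[cf.\ \cite{yamada}]\label{abs}
Let $\mathrm{d}Y=b\dd t+\sigma\dd W_t$, where $b$ and $\sigma$ are bounded, progressively measurable, and $|\sigma|\le\kg|Y|$. Then $\mathrm{d}|Y|=\sgn(Y)\dd Y$.
\end{lemma}
\begin{proof}
For $\delta>0$ let $h(y)=\sqrt{y^2+\delta^2}$. Then $|h'|\le1$ and $0\le y^2h''(y)=y^2\delta^2/h(y)^3\le\delta$. By It\^o's formula,
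\[
0\le h(Y_t)-h(Y_0)-\int_0^th'(Y)\dd Y\le\tfrac12\kg^2\delta t .
\]
As $\delta\to0$, we have $h\to|\cdot|$ and $h'\to\sgn$ pointwise. The integral converges in $L^2$ by dominated convergence and the It\^o isometry.
\end{proof}

\subsection{Prescribed Performance}
Each edge carries a performance function
\begin{equation}\label{rho}
\rho_k(t)=(\rho_{k0}-\rho_{k\infty})\e^{-\epsilon_kt}+\rho_{k\infty},
\end{equation}
with $\rho_{k0}>\rho_{k\infty}>0$ and $\epsilon_k>0$. Note that $0<-\dot\rho_k/\rho_k<\epsilon_k$. The performance constraints are
\begin{equation}\label{funnel}
|\ol x_k(t)|<\rho_k(t),\qquad k=1,\dots,m.
\end{equation}
Where they hold, we set
\[
\hat x_k=\frac{\ol x_k}{\rho_k},\quad s_k=\frac1{1-\hat x_k^2},\quad \xi_k=\ln\frac{1+\hat x_k}{1-\hat x_k},
\]
and $\phi_k=2s_k/\rho_k$, $\Phi=\mathrm{diag}\{\phi_1,\dots,\phi_m\}$. Following \cite{JD}, the constraints are met \emph{in the sense of the $q$th moment} if $\EE\|\xi(t)\|^q$ is bounded on $t\ge0$.

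\subsection{Problem Statement}
The two distributed control laws of \cite{JD} are
\begin{equation}\label{law}
v=-D(\Phi^2\ol x+\theta\xi),\qquad\theta\in\{0,1\}.
\end{equation}
Theorem 3.1 of \cite{JD} uses $\theta=1$, and Theorem 3.4 uses $\theta=0$; see equations (19) and (23) there.

\begin{problem}\label{prob}
Given an initial state satisfying \eqref{funnel}, show that \eqref{law} brings \eqref{sys} to consensus, in expectation and almost surely, and meets the constraints in the sense of the $q$th moment.
\end{problem}

\section{Consensus with Prescribed Performance Guarantees}
We first write the closed loop in terms of edge forces. Let $w=\Phi^2\ol x$, so that $w_k=4\hat x_ks_k^2/\rho_k$. Then \eqref{sys} and \eqref{law} give
\begin{equation}\label{closed}
\mathrm{d}x=-Df\dd t+G(x)\dd W_t,\qquad f=\ol x+w+\theta\xi .
\end{equation}
The numbers $\ol x_k$, $w_k$ and $\xi_k$ have the same sign. Thus Lemma~\ref{rank} applies to both $f$ and $w$, and $|f_k|\ge|w_k|$. Our barrier is
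\begin{equation}\label{B}
B=\sum_k(s_k-1)=\sum_k\hat x_k^2s_k=\sum_k\sinh^2\frac{\xi_k}2,
\end{equation}
where the last equality uses $\hat x_k=\tanh(\xi_k/2)$.

The next theorem solves Problem~\ref{prob} for consensus in expectation.

\begin{theorem}\label{main}
Consider the system \eqref{sys} on a connected undirected graph, with $g$ Lipschitz, performance functions \eqref{rho}, and either control law \eqref{law}. Suppose that $|\ol x_k(0)|<\rho_k(0)$ for all $k$. Then there is a unique strong solution for all $t\ge0$, and with probability one it satisfies \eqref{funnel} at all times. Moreover, there are constants $K,\lambda>0$ such that
\begin{equation}\label{decay}
\EE\big[\|\ol x(t)\|^2+\|\xi(t)\|^2\big]\le K\e^{-\lambda t},\qquad t\ge0 .
\end{equation}
In particular, consensus in expectation is reached, and the constraints are met in the sense of the second moment.
\end{theorem}

\begin{proof}
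We compare every quantity with $r=\|w\|_1$. The letter $C$ denotes positive constants that depend only on $\G$, $\kg$ and the parameters in \eqref{rho}. Since $\rho_k\le\rho_{k0}$ and $\hat x_k^2\le|\hat x_k|$, the formula for $w_k$ gives
\begin{equation}\label{basic}
|\hat x_k|s_k^2\le Cr,\qquad|\hat x_k|s_k\le Cr^{1/2}.
\end{equation}
We also have $|\ol x_k|\le\rho_{k0}|\hat x_k|$ and $|\xi_k|=\int_0^{|\hat x_k|}\frac{2\,\mathrm{d}u}{1-u^2}\le2|\hat x_k|s_k$. As $s_k\ge1$, it follows from \eqref{B}, \eqref{basic} and Lemma~\ref{rank} that
\begin{equation}\label{sizes}
\|\ol x+\theta\xi\|\le Cr^{1/2},\qquad B+H\le Cr .
\end{equation}

\emph{Step 1: Local solution.} Fix $M>B(0)$. Where $B\le M$, we have $\hat x_k^2\le M/(M+1)$. Regard $f_k$ as a function of $(t,\hat x_k)$, and clip $\hat x_k$ to this range. Because $\rho_{k\infty}\le\rho_k\le\rho_{k0}$, the clipped drift is bounded and Lipschitz in $x$, uniformly in $t$. The clipped equation therefore yields the unique solution of \eqref{closed} up to the first time $\tau_M$ at which $B=M$. By uniqueness, these solutions are consistent and $\tau_M$ increases with $M$. Steps 2 and 3 take place on $[0,\tau_M]$, where $f$ and $H$ are bounded.

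\emph{Step 2: Drift of $H$.} Lemma~\ref{abs}, applied to each stopped difference $x_i-x_j$, gives
\[
\mathrm{d}H=\sum_{i<j}\sgn(x_i-x_j)(\mathrm{d}x_i-\mathrm{d}x_j)=p^T\mathrm{d}x .
\]
By Lemma~\ref{rank},
\begin{equation}\label{LH}
\LL H=-p^TDf\le-2\|f\|_1\le-2r .
\end{equation}

\emph{Step 3: Drift of $B$.} As a function of $(t,\ol x_k)$, the term $s_k$ satisfies
\begin{gather*}
\frac{\partial s_k}{\partial\ol x_k}=\frac{w_k}2,\qquad
\frac{\partial^2s_k}{\partial\ol x_k^2}=\frac{8s_k^3-6s_k^2}{\rho_k^2}\le\frac{8s_k^3}{\rho_k^2},\\
\frac{\partial s_k}{\partial t}=-2\frac{\dot\rho_k}{\rho_k}\hat x_k^2s_k^2\le2\epsilon_k\hat x_k^2s_k^3 .
\end{gather*}
Further, $\mathrm{d}\ol x=-L_ef\dd t+\sigma\dd W_t$, where $\sigma=D^TG(x)$ satisfies $|\sigma_k|\le\kg\rho_k|\hat x_k|$. It\^o's formula gives
\begin{align*}
\LL B\le{}&-\tfrac12\|Dw\|^2-\tfrac12w^TL_e(\ol x+\theta\xi)\\
&+\sum_k(2\epsilon_k+4\kg^2)\,\hat x_k^2s_k^3 .
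\end{align*}
The first term is at most $-2n^{-3}r^2$ by Lemma~\ref{rank}. The second is at most $Cr^{3/2}$ by \eqref{sizes}. So is the third, on multiplying the two bounds in \eqref{basic}. By the arithmetic--geometric mean inequality,
\begin{equation}\label{LB}
\LL B\le-2n^{-3}r^2+Cr^{3/2}\le ar,
\end{equation}
where $a=C^2n^3/8$.

\emph{Step 4: Conclusion.} Let $V=B+aH$. From \eqref{LH}, \eqref{LB} and \eqref{sizes},
\begin{equation}\label{LV}
\LL V\le-ar\le-\lambda V
\end{equation}
for some $\lambda>0$ independent of $M$. The diffusion coefficient of $V$ is $\frac12w^T\sigma+ap^TG(x)$, which is bounded up to $\tau_M$ because $|p^TG(x)|\le\kg H$. Hence $Z_t=\e^{\lambda t}V(t)$, stopped at $\tau_M$, is a continuous nonnegative supermartingale. Since $Z_{\tau_M}\ge M$ when $\tau_M$ is finite,
\[
\PP[\tau_M<\infty]\le V(0)/M .
\]
Thus, almost surely, $\tau_M=\infty$ for all large $M$. The solution is therefore global and satisfies \eqref{funnel} at all times. Letting $M\to\infty$ in $\EE[Z_{t\wedge\tau_M}]\le V(0)$ and using Fatou's lemma, we obtain
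\begin{equation}\label{EV}
\EE[V(t)]\le V(0)\,\e^{-\lambda t}.
\end{equation}
Finally, \eqref{B} and $\sinh^2u\ge u^2$ give
\begin{equation}\label{lower}
\|\ol x\|^2+\|\xi\|^2\le\big(\max_k\rho_{k0}^2+4\big)V,
\end{equation}
and \eqref{decay} follows.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{JD} is the special case in which $\theta=1$, $\G$ is a tree, and, for some $\gamma,\kappa>0$ and all $t$,
\begin{align*}
L_e(I+\gamma\Phi^{-1}+\Phi^2)&\ge(\max\nolimits_k\epsilon_k)I,\\
\Phi L_e&\ge2\kappa I,\\
L_e(I+\Phi^2)-\tfrac12\kg^2(I+\gamma^{-1}\Phi^2)&\ge2\kappa I .
\end{align*}
These matrices depend on the state and need not be symmetric, so the conditions admit several readings. We use none of them, and so obtain that theorem under every reading. Its statement specifies no decay rate, and we do not claim that $\lambda=\kappa$.
\end{remark}

\begin{remark}
The proof above also avoids two steps of \cite{JD} that would need repair. First, equation (14) there, for $\mathrm{d}\xi$, omits the It\^o term $\frac12\hat x_k\phi_k^2\sigma_k^2\dd t$, which pushes $\xi_k$ away from zero. Second, a cross term $\xi^TQ\ol x$ is taken to be nonnegative because $Q\ge0$ and $\xi_k\ol x_k\ge0$. These two facts do not suffice for nondiagonal $Q$, as the example $[2\ \ 1]\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right][1\ \ 2]^T=-1$ shows.
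\end{remark}

Almost sure consensus follows from the same function $V$. The next theorem contains \cite[Thm.~3.4]{JD}, which assumes $\theta=0$, a tree, $L_e>\frac12\kg^2I$ and $q\in\{1,2\}$.

\begin{theorem}\label{as}
Under the assumptions of Theorem~\ref{main}, and with the same $\lambda$,
\[
\sup_{t\ge0}\e^{\lambda t}\big(\|\ol x(t)\|^2+\|\xi(t)\|^2\big)<\infty\quad\text{almost surely}.
\]
In particular, almost sure consensus is reached. The constraints are met in the sense of the $q$th moment for every $q>0$.
\end{theorem}
\begin{proof}
The maximal inequality gives $\PP[\sup_tZ_{t\wedge\tau_M}>R]\le V(0)/R$. Letting $M\to\infty$ and then $R\to\infty$ shows that $\sup_tZ_t<\infty$ almost surely. The first claim now follows from \eqref{lower}. By \eqref{B}, for each $q>0$ there is a constant $C_q$ with $\|\xi\|^q\le C_q(1+B)$. Hence $\EE\|\xi(t)\|^q$ is bounded by \eqref{EV}.
\end{proof}

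\section{Numerical Example}
We take the six-agent example of \cite{JD} and allow the noise an arbitrary amplitude $\beta>0$. The figures below are analytic bounds, not simulation results. Let $\G$ be any tree on six vertices, and let
\[
g(x)=\beta\,\e^{-0.1|x|}\sin x,\quad\rho_k(t)=\rho(t)=4.9\,\e^{-\epsilon t}+0.1,
\]
with $\epsilon>0$ and $\ol x(0)=[-4.9,1,-3,-1.5,4.5]^T$.

Two adjacent edges give a principal submatrix $\left[\begin{smallmatrix}2&\pm1\\\pm1&2\end{smallmatrix}\right]$ of $L_e$, so the least eigenvalue of $L_e$ is at most $1$. Since $\kg\ge g'(0)=\beta$, the condition $L_e>\frac12\kg^2I$ of \cite{JD} fails for $\beta\ge\sqrt2$. Theorems~\ref{main} and \ref{as} apply for all $\beta$ and $\epsilon$.

Step 2 also gives an explicit rate. Here $|f_k|\ge(1+4/\rho^2)|\ol x_k|$ and $H\le15\|\ol x\|_1$. Thus \eqref{LH} yields $\LL H\le-\mu H$ with $\mu=\frac2{15}(1+4/\rho^2)$. Apply the stopping argument of Step 4 to $H(t)\exp\int_0^t\mu$. Using $\|\ol x\|^2\le\rho H$ and $H(0)\le15\cdot14.9$, we get
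\[
\EE\|\ol x(t)\|^2\le223.5\,\rho(t)\exp\Big(-\int_0^t\mu(u)\dd u\Big).
\]
This bound holds for both control laws and does not depend on $\beta$. Its rate $\mu(t)$ increases to $802/15\approx53.5$.

\section{Conclusion}
We proved both consensus theorems of \cite{JD} with the single Lyapunov function $B+aH$. For scalar agents that share a Brownian motion and a Lipschitz diffusion function and start inside the performance bounds, the proof needs no matrix condition and applies to every static connected undirected graph. It relies on the ordering of the real line and on the common noise. Vector-valued agents, independent noises and heterogeneous diffusion functions are not covered and remain for future work.

\end{document}
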